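\documentclass{lmcs}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\TS}{\mathfrak{T}_S}
\newcommand{\card}{\mathsf{card}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\Marg}{\operatorname{MARG}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\define}[1]{\textsl{#1}}
\newtheorem{restr}[thm]{Restriction}

\begin{document}

\title[Treewidth lower bounds for sets with cardinality]
{Treewidth lower bounds for modular reasoning with\\ finite sets and cardinality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Satisfiability modulo theories, Finite sets, Venn regions, Treewidth, Extension complexity}

\begin{abstract}
We study how many Venn regions and lemmas a solver needs in order to refute
cardinality constraints on finite sets. We consider modular refutations, in which
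a set solver may pass to an arithmetic solver any valid clause whose atoms are
linear constraints on the cardinalities of Boolean combinations of the input sets.
Only distinct terms and atoms are counted; all reasoning is free.
For every pattern of overlaps among the sets, we prove that the worst-case count is
$\Theta(2^{\tw})$, where $\tw$ is the treewidth of the pattern. The constants
depend only on the number of classes of variables that the pattern distinguishes.
When that number is bounded, no modular strategy for introducing regions lazily
improves on tree decomposition by more than a constant factor in the worst case.
For each $\varepsilon>0$, we also give polynomial-size conjunctions over $n$ sets
for which the count is $\Omega(2^{(1-\varepsilon)n})$, close to the size of the full
Venn diagram. The same argument shows that the marginal polytope of any fixed
graph $G$, with $q$ states per vertex, has extension complexity
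$\Theta(q^{\tw(G)+1})$. No complexity assumption is used.
\end{abstract}

\maketitle

\section{Introduction}

Satisfiability modulo theories (SMT) solvers are built from specialized
procedures that communicate through lemmas~\cite{NOT06}. For finite sets with
cardinality constraints there is a natural division of labor. A set solver works
out how the sets can overlap, and states linear facts about the sizes of the
overlaps. An arithmetic solver checks those facts against the numerical
constraints of the input.

The difficulty is that $n$ sets have $2^n$ Venn regions. Suter, Steiger and
Kuncak~\cite{SSK11} reduce this number by decomposing the input along a tree.
Bansal, Barrett, Reynolds and Tinelli~\cite{BBRT18} identify the regions as the
principal obstacle to efficiency, and give a calculus that creates them on demand.
Many further refinements are conceivable. A solver could measure unions of
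regions, choose them by inspecting the arithmetic constraints, split on their
emptiness, or learn strong inequalities between them. Could some such strategy
remove the exponential cost, or at least beat tree decomposition?

In this paper, we answer these questions in a model that permits all of these
refinements. In a \define{modular refutation}, the lemmas are arbitrary valid
clauses whose atoms are linear constraints on the cardinalities of Boolean
combinations of the input sets. Its size is the number of distinct terms and atoms
in the whole refutation. A \define{pattern} $H$ specifies which set variables may
occur together in an input term, and a \define{block} is a class of variables that
$H$ does not distinguish. We prove three results, all for conjunctions of
constraints.
\begin{enumerate}
\item For every pattern $H$, the worst-case size of a smallest modular refutation
  is $2^{\tw(H)+1}$, up to a factor that depends only on the number of blocks.
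  This is the size obtained from a tree decomposition.
\item For every graph with $m$ vertices, replacing each vertex by a block of
  $\Theta(\log m)$ variables, with a large enough constant, gives a pattern $H$
  with polynomial-size instances that need size $\Omega(2^{\tw(H)/4})$.
\item For every fixed $\varepsilon>0$, there are polynomial-size instances over
  $n$ sets that need size $\Omega(2^{(1-\varepsilon)n})$.
\end{enumerate}
The proof also applies to linear programming. It shows that, for every fixed
graph, the junction-tree description of the marginal polytope is within a constant
factor of the smallest extended formulation as the number of states grows.

The hard instances violate a simple counting bound by exactly one. To show that a
small set of lemmas misses the violation, we take a real family of sets that meets
the bound, and assign cardinality $-1$ to one of its empty Venn regions. The main
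work is to find a region for which no atom notices the change.

\subsection{Related work}

Decision procedures based on the full Venn diagram were given by
Zarba~\cite{Zar02} and by Kuncak et al.~\cite{KNR06}. The upper bound that we match
is in essence that of Suter et al.~\cite{SSK11}, and the gluing argument behind it
goes back to Vorob'ev~\cite{Vor62}. Kuncak and Rinard~\cite{KR07} showed that the
quantifier-free problem is in NP. Their encoding uses fresh Boolean variables to
guess which regions are nonempty. It is not modular in our sense, and our lower
bounds do not apply to it.

Hadarean et al.~\cite{HHK15} prove lower bounds on the number of lemmas in
DPLL($T$) proofs that use only the atoms of the input. Robere et al.~\cite{RKG18}
study proof systems for SMT with and without new atoms. Here both new atoms and new
set terms are allowed, and propositional and integer reasoning cost nothing. Lower
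bounds for those two kinds of reasoning therefore do not transfer to our model.

The closest results concern extended formulations. Fiorini et al.~\cite{FMPTW15}
proved an exponential lower bound for the correlation polytope, using inequalities
that are tight when two sets have exactly one common element. Our construction for
complete graphs adapts that idea. Aboulker et al.~\cite{AFHMS19} obtained a bound
exponential in the treewidth for correlation polytopes of graphs in proper
minor-closed classes. Kwan et al.~\cite{KSZ22} constructed polytopes of low
dimension whose extension complexity is close to their number of vertices.
Formulations of size $O(q^{\tw(G)+1})$ for the marginal polytope of a fixed graph
are well known~\cite{WJ08,KK15}. We are not aware of an earlier lower bound that
matches them for every graph. The same exponent is known to be exact for monotone
arithmetic circuits computing homomorphism polynomials~\cite{KPR22}. For general
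constraint satisfaction algorithms, Marx~\cite{Mar10} proved that it is optimal up
to a logarithmic factor, assuming the exponential time hypothesis. A bound on
extended formulations alone would not suffice for us, because lemmas may be
disjunctive and the arithmetic solver may exploit integrality.

Our probabilistic argument belongs to the family of lifting
theorems~\cite{GLMWZ16,GGKS20}, in particular those based on
sunflowers~\cite{LMMPZ22,dRV25}. Passing to a well-spread subfamily and applying
Janson's inequality follows Rossman~\cite{Ros14}. We add a construction that turns
obstructions to small treewidth into counting constraints, an estimate that loses
only a constant factor when the number of blocks is fixed, and the passage from
that estimate to integer solutions of arbitrary sets of lemmas.

\subsection{Formal Preliminaries}

We use the theory $\TS$ of finite sets with cardinality from~\cite{BBRT18}. Set
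variables denote finite subsets of an infinite domain. The set terms that we need
are built from variables with $\emptyset$, $\sqcup$, $\sqcap$ and $\setminus$.
Numerical variables range over $\mathbb{N}$, and $\card(t)$ is the size of $t$.
Linear constraints have integer coefficients, written in binary.

A \define{tree decomposition} of a graph $G$ is a tree whose nodes carry sets of
vertices, called \define{bags}, such that each edge lies in a bag and the bags
containing any given vertex form a nonempty subtree. Every clique then lies in a
bag. The least possible size of a largest bag is $\tw(G)+1$. A \define{bramble} is
a family of nonempty connected vertex sets, any two of which intersect or are
joined by an edge. A \define{hitting set} meets every member of the bramble, and
the \define{order} of the bramble is the least size of a hitting set. Besides
Menger's theorem, we use two published results.

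\begin{thm}[Seymour and Thomas~\cite{ST93}]\label{thm:st}
The largest order of a bramble of $G$ is $\tw(G)+1$.
\end{thm}

\begin{thm}[Janson's inequality~{\cite[Theorem 2.14]{JLR00}}]\label{thm:janson}
Let $\Gamma$ be a random subset of a finite set, with elements chosen
independently. Let $(A_i)$ be a finite family of nonempty subsets, and let $E_i$ be
the event $A_i\subseteq\Gamma$. Put $\mu=\sum_i\Pr[E_i]$ and
$\Delta=\sum\Pr[E_i\wedge E_j]$, where the second sum is over the ordered pairs
with $A_i\cap A_j\neq\emptyset$, including those with $i=j$. If $\mu>0$, the
probability that no $E_i$ occurs is at most $\exp(-\mu^2/(2\Delta))$.
\end{thm}

\section{A Model of Modular Cardinality Reasoning}\label{sec:model}

\subsection{Patterns and instances}

Let $\cX$ be a set of $n\geq 1$ set variables, and let $U$ be one more set
variable, which serves as a universe. For $X\subseteq\cX$ and
$\alpha\in\{0,1\}^X$, let $r(X,\alpha)$ be a fixed term for the \define{region}
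consisting of those elements of $U$ that, for each $S\in X$, belong to $S$ exactly
when $\alpha(S)=1$.

A \define{pattern} $H$ is a family of nonempty subsets of $\cX$, called
\define{scopes}, whose union is $\cX$. Its \define{input regions} are the terms
$r(X,\alpha)$ with $X\in H$. There are $\|H\|=\sum_{X\in H}2^{|X|}$ of them. An
\define{$H$-instance} is a conjunction of linear constraints over numerical
variables and the cardinalities of input regions. Within $U$, any term over a
single scope is a disjoint union of input regions. Instances can therefore
constrain the sizes of such terms, and can state equalities, disequalities and
inclusions within a scope.

We write $\tw(H)$ for the treewidth of the graph on $\cX$ in which two variables
are adjacent when they share a scope. A \define{block} is a maximal set of
variables that belong to exactly the same scopes. The \define{block graph} has the
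blocks as vertices, two of them being adjacent when they lie in a common scope.
A pattern with $s$ scopes has fewer than $2^s$ blocks, however many variables it
has.

For a graph $G$ and $k\geq1$, the pattern $G[k]$ has $k$ variables for each vertex.
It has a scope for each vertex, containing its $k$ variables, and a scope for each
edge, containing the $2k$ variables of its ends. Its block graph is $G$, and
\begin{equation}\label{eq:blowup}
  \tw(G[k])+1\leq k(\tw(G)+1).
\end{equation}

\subsection{Modular refutations}

\begin{restr}\em\label{restr}
The atoms of lemmas have the form $\sum_i d_i\,\card(t_i)\bowtie d_0$, where
$\bowtie$ is $=$ or $\geq$, the $d_i$ are integers, and the $t_i$ are set terms over
$\cX\cup\{U\}$. There is no bound on the coefficients, on the number of summands,
or on the size of the terms. Equalities and inclusions between terms are written as
emptiness conditions. Divisibility atoms, conditional terms, and fresh variables
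that do not abbreviate terms of the permitted kind are excluded.
\end{restr}

The \define{abstraction} of a formula replaces each $\card(t)$ by a separate
numerical variable $c_t$. This is the formula as the arithmetic solver sees it.

\begin{defi}\label{def:refutation}
A \define{modular refutation} of an instance $\cA$ is a finite set $\Lambda$ of
$\TS$-valid clauses, satisfying Restriction~\ref{restr}, such that the abstraction
of $\cA\wedge\Lambda$ has no solution in $\mathbb{N}$. A term $t$ is
\define{measured} if $\card(t)$ occurs in $\cA\wedge\Lambda$. The \define{size} of
the refutation is the number of measured terms plus the number of distinct atoms
in $\Lambda$. The refutation is \define{additive} if each of its clauses has the
form
\[
  \card(t_1)=0\wedge\dots\wedge\card(t_j)=0\ \Rightarrow\ E,
\]
where $j\geq0$ and $E$ is an equation.
\end{defi}

The definition does not constrain how lemmas are found or proved. In particular,
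the set solver may read all of $\cA$ and may reason internally about fresh
elements. For additive refutations, we will bound the number of measured terms
alone, however many equations are used.

\begin{exa}
Consider a closed derivation tree in the calculus of~\cite{BBRT18} for an instance
$\cA$, flattened so that its set constraints only define auxiliary variables.
Let $I$ consist of the atoms of the cardinality constraints that the tree adds to
its arithmetic component or induces from its graphs. Read $c_t$ as $\card(t)$, and
replace auxiliary variables by their definitions.

Any interpretation of the input sets selects a branch: at each split, follow a true
conclusion, giving suitable values to fresh element variables. Since the rules are
sound, the added and induced constraints on that branch are true. The branch can
thus be closed only by the rule \textsc{Arithmetic contradiction}. Hence every
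truth assignment to $I$ that is realized by sets contradicts the abstraction of
$\cA$. The clauses excluding the other truth assignments are valid, and they form a
modular refutation with atoms in $I$.
\qed
\end{exa}

\subsection{Refutations from tree decompositions}

We restate the known upper bound~\cite{SSK11} in this model.

\begin{prop}\label{prop:upper}
Let $H$ have $m$ blocks. Every $\TS$-unsatisfiable $H$-instance has an additive
refutation of size at most
\[
  2\bigl(m\,2^{\tw(H)+1}+\|H\|\bigr)\ \leq\ 2(m+2^m)\,2^{\tw(H)+1}.
\]
\end{prop}

\begin{proof}
Take an optimal tree decomposition. From each bag, delete the variables of every
block that it does not wholly contain. The result is still a tree decomposition,
because each scope is both a clique and a union of blocks, and an intersection of
subtrees is a subtree. After repeatedly merging adjacent bags of which one contains
the other, at most $m$ bags remain.

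Measure all regions $r(Y,\alpha)$ for all bags $Y$. For adjacent bags $Y,Y'$ and
each assignment to $Y\cap Y'$, equate the two sums of cardinalities of regions that
extend it. For each scope, choose a bag containing it, and express the cardinality
of each of its regions as a sum over that bag. These equations are valid, and their
size is as stated. The displayed inequality holds because there are at most $2^m$
scopes, each contained in a bag.

A solution of the abstracted equations gives a multiset of assignments for each
bag. Adjacent multisets have the same projection on their common variables.
Proceeding from a root of the tree, match their members bijectively so that matched
members agree on those variables. This produces a multiset of assignments to $\cX$
with all the given projections. Creating one element of $U$ for each member realizes
the solution by actual sets. So if the abstraction of the instance and the
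equations had a solution, the instance would be satisfiable.
\end{proof}

\section{A Family of Hard Constraints}\label{sec:hard}

In this section, we construct instances whose unsatisfiability rests on one fact:
no element can have two of a certain list of properties. The properties are chosen
by the numerical variables, so a refutation must deal with all choices. We fix a
graph $G$ with vertex set $V$, and put $m=|V|\geq 1$.

\subsection{Exclusion systems}

\begin{defi}
An \define{exclusion system} $\cE$ on $G$ gives each vertex $v$ a finite set $L_v$
of \define{labels} with $0\in L_v$. It designates some nonzero labels in $L_v$ as
\define{root labels}. For each edge $uv$, it designates some pairs in
$L_u\times L_v$, other than $(0,0)$, as \define{forbidden}.
A labeling $z\in\prod_vL_v$ is \define{legal} if no edge carries a forbidden pair.
A \define{root} of $z$ is a vertex carrying one of its root labels. We require that
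every legal labeling have at most one root.
\end{defi}

A labeling is \define{tight} if it is legal and has exactly one root. A set
$K\subseteq V$ is \define{blocking} if every tight labeling is nonzero somewhere on
$K$. In particular, $V$ is blocking. We want systems with few labels and no small
blocking set.

\begin{exa}\label{ex:clique}
Let $G$ be complete. Take $L_v=\{0,1\}$, make $1$ a root label, and forbid $(1,1)$
on every edge. The tight labelings are those with a single $1$, so the only
blocking set is $V$.
\qed
\end{exa}

In a general graph, two roots need not be adjacent. A bramble provides a way for
them to exclude each other nevertheless.

\begin{prop}\label{prop:bramble}
For every bramble $\cB$ of $G$, there is an exclusion system with at most $2^m$
labels per vertex whose blocking sets are the hitting sets of $\cB$.
\end{prop}

\begin{proof}
Let $L_v=\{0\}\cup\{B\in\cB\mid v\in B\}$. Make each $B$ a root label at exactly
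one of its vertices. On each edge $uv$, in both directions, impose the following
condition: if $u$ has label $B$, then $v$ has label $B$ when $v\in B$, and label
$0$ otherwise.

Suppose that a legal labeling uses $B$. Since $B$ is connected, all of its vertices
have label $B$, and all other vertices adjacent to $B$ have label $0$. If the
labeling also used $B'\neq B$, then $B'$ would neither meet $B$ nor be joined to it
by an edge, which is impossible. The nonzero legal labelings are therefore exactly
those that equal $B$ on some $B\in\cB$ and $0$ elsewhere. Each has one root, and
the description of the blocking sets follows.
\end{proof}

\subsection{Systems with few labels}

A bramble can have exponentially many members. We now reduce the number of labels
to a polynomial, at the price of a factor of two in the size of blocking sets. The
next lemma combines standard arguments about brambles~\cite{Ree97,RW12}.

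\begin{lem}\label{lem:comb}
Let $w=\tw(G)+1$. There is a set $W$ of $w$ vertices with the following property.
For every $K\subseteq V$ with $|K|<w/2$, the graph $G-K$ contains a rooted tree
that has more than $w/2$ vertices of $W$ and in which every vertex has at most two
children.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:st}, there is a bramble $\cB$ of order $w$. Let $W$ be a
smallest hitting set. Given $K$, let $\cB'$ be the nonempty family of members of
$\cB$ that avoid $K$.

Consider the paths in $G-K$ that meet some $B\in\cB'$ exactly in their last vertex.
A single vertex of a member is such a path. Choose one, $P$, that meets as many
members of $\cB'$ as possible. If $P$ missed some $B'\in\cB'$, we could extend it
inside the connected set $B\cup B'$ until it first reaches $B'$, contradicting its
choice. Hence $V(P)\cup K$ is a hitting set of $\cB$.

A set that separates two hitting sets is itself a hitting set, since every member
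of $\cB$ is connected and meets both. By Menger's theorem, there are $w$ disjoint
paths from $W$ to $V(P)\cup K$, each meeting $V(P)\cup K$ only in its last vertex.
At least $w-|K|>w/2$ of them end on $P$, and these avoid $K$. Their union with $P$,
rooted at the first vertex of $P$, is the required tree.
\end{proof}

\begin{prop}\label{prop:trees}
There is an exclusion system on $G$ with at most $2m^5$ labels per vertex in which
every blocking set has at least $(\tw(G)+1)/2$ vertices.
\end{prop}

\begin{proof}
Take $w$ and $W$ from Lemma~\ref{lem:comb}. A nonzero label at $v$ names a
\define{parent}, which is a neighbor of $v$ or the symbol $\bot$. It also lists at
most two distinct neighbors as \define{children}, each with a number in
$\{0,\dots,m\}$. There are at most $m(1+(m-1)(m+1))^2=m^5$ such labels. The
\define{value} of the label is the sum of the listed numbers, plus one if $v\in W$.
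The root labels are those with parent $\bot$ and value greater than $w/2$. On each
edge $uv$, in both directions, we impose the following condition: if $v$ lists $u$
with number $i$, then $u$ has a nonzero label with parent $v$ and value $i$.

In a legal labeling, each vertex is listed by at most one vertex, and a root is
listed by none. So the vertices reachable from a root through the lists form a
tree, and distinct roots give disjoint trees. By induction from the leaves, the
value at a root is the number of vertices of $W$ in its tree. This number exceeds
$|W|/2$, so there is at most one root.

If $|K|<w/2$, take the tree given by Lemma~\ref{lem:comb}. Label its vertices with
their actual parents and children, and with the number of vertices of $W$ in each
child's subtree. Give all other vertices label $0$. This labeling is tight and
vanishes on $K$, so $K$ is not blocking.
\end{proof}

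\subsection{The cardinality constraints}

Let $H$ be a pattern with block graph $G$, and let $\cE$ be an exclusion system on
$G$ with at most $\ell$ labels per vertex. For a block $v$, put $Q_v=\{0,1\}^v$. The
elements of $Q=\prod_vQ_v$ are called \define{types}. They index the $2^n$ regions
of the full Venn diagram.

Let $C$, $C_v(\alpha)$ and $C_{uv}(\alpha,\beta)$ denote the cardinalities of $U$,
$r(v,\alpha)$ and $r(u\cup v,\alpha\beta)$, respectively, where $uv$ is an edge of
$G$. Each is written as a sum of cardinalities of input regions, using a fixed
scope that contains the blocks concerned. Let $M=4^n$. The instance $\cA(H,\cE)$
has numerical variables $\lambda_{v,\alpha,i}$ and $y_{v,\alpha}$, for $v\in V$,
$\alpha\in Q_v$ and $i\in L_v$. It consists of the following constraints, for all
applicable indices:
\begin{gather}
  \sum_{i\in L_v}\lambda_{v,\alpha,i}=1, \label{eq:choose}\\
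  C_{uv}(\alpha,\beta)+M\lambda_{u,\alpha,i}+M\lambda_{v,\beta,j}\leq 2M
    \qquad\text{if $(i,j)$ is forbidden on $uv$}, \label{eq:forbid}\\
  y_{v,\alpha}\leq C_v(\alpha),\qquad
  y_{v,\alpha}\leq M\sum_{i\text{ a root label of }v}\lambda_{v,\alpha,i},
    \label{eq:count}\\
  \sum_{v,\alpha}y_{v,\alpha}\geq C+1. \label{eq:violate}
\end{gather}
Its length is polynomial in $\|H\|$ and $\ell$.

A \define{marking} is a family $a$ of maps $a_v:Q_v\to L_v$. It gives each type $b$
the labeling $a(b)=(a_v(b_v))_{v\in V}$. Constraint~\eqref{eq:choose} says that the
$\lambda$ variables describe a marking.

\section{Proof of the Lower Bounds}\label{sec:lower}

We develop the proof in stages. We first check that the instance is unsatisfiable.
We then find a type that is hidden from a given small family of functions, and use
it to solve the abstraction of the instance together with the lemmas.

\subsection{Unsatisfiability}

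\begin{prop}\label{prop:unsat}
The instance $\cA(H,\cE)$ is $\TS$-unsatisfiable.
\end{prop}

\begin{proof}
Suppose it has a model, and let $a$ be the marking described by the $\lambda$
variables. By~\eqref{eq:forbid}, $a(b)$ is legal whenever $b$ is the type of an
element of $U$. By~\eqref{eq:count}, $\sum y_{v,\alpha}$ is at most the number of
pairs consisting of an element of $U$ and a root of its labeling. Each element is
in at most one such pair, contradicting~\eqref{eq:violate}.
\end{proof}

\subsection{Hidden types}

In this subsection, the $Q_v$ may be arbitrary nonempty finite sets. Define
\begin{equation}\label{eq:phi}
  \Phi=\min_{K\text{ blocking}}\ \prod_{v\in K}\frac{|Q_v|}{4m^2\ell}.
\end{equation}
Under a marking $a$, a type $b$ is \define{blank} if $a(b)$ is zero everywhere, and
\define{tight} if $a(b)$ is tight. A function $h:Q\to\mathbb{R}$ \define{exposes}
$b$ if $|h(b)|>|h(b')|$ for every tight type $b'$. Note that if some function fails
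to expose $b$, then a tight type exists.

\begin{prop}\label{prop:hidden}
For every family $\cF$ of fewer than $\Phi/4$ functions from $Q$ to $\mathbb{R}$,
there are a marking and a blank type that no function in $\cF$ exposes.
\end{prop}

\begin{proof}
Choose all values $a_v(\alpha)\in L_v$ uniformly and independently. For a function
$h$ and an integer $p\geq1$, let
\[
  \pi_h(b)=\Pr[\,h\text{ exposes }b\mid b\text{ is blank}\,],
  \qquad
  F_p=\{b\in Q\mid \pi_h(b)>e^{-p}\}.
\]
We first show that
\begin{equation}\label{eq:level}
  |F_p|\leq e^{p/e}\,|Q|/\Phi .
\end{equation}

Assume $F_p\neq\emptyset$, and let $R=4m\ell p$. Consider the sets $K\subseteq V$
for which at least $R^{-|K|}|F_p|$ members of $F_p$ have a common restriction to
$K$. The empty set qualifies. Choose such a $K$ maximal under inclusion, and let
$F'$ be the set of members of $F_p$ with that restriction. By maximality,
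\begin{equation}\label{eq:spread}
  \bigl|\{b'\in F'\mid b'|_J=\sigma\}\bigr|<R^{-|J|}\,|F'|
  \qquad\text{for all nonempty $J\subseteq V\setminus K$ and all $\sigma$.}
\end{equation}

We claim that $K$ is blocking. Suppose instead that a tight labeling $z$ vanishes
on $K$. Then $K\neq V$. Choose $b\in F'$ with $|h(b)|$ least, and let $F''$ consist
of the members of $F'$ that differ from $b$ at every vertex outside $K$.
By~\eqref{eq:spread},
\[
  |F''|\geq(1-m/R)\,|F'|\geq\tfrac34|F'|>0 .
\]
Condition on $b$ being blank. This fixes $a_v(b_v)=0$ for all $v$, and leaves the
other values of the marking uniform and independent. For $b'\in F''$, let $E_{b'}$
be the event that $a_v(b'_v)=z_v$ for all $v\notin K$. If it occurs, then
$a(b')=z$, because $b'$ agrees with $b$ on $K$. In that case $b'$ is tight and
$|h(b')|\geq|h(b)|$, so $h$ does not expose $b$.

We apply Theorem~\ref{thm:janson} to these events. The ground set consists of the
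pairs $(v,\alpha)$ with $v\notin K$ and $\alpha\neq b_v$, and such a pair is in
$\Gamma$ when $a_v(\alpha)=z_v$. Each event has probability
$\theta=\prod_{v\notin K}|L_v|^{-1}$, so $\mu=\theta|F''|$. If $J$ is the set of
vertices outside $K$ on which $b'$ and $b''$ agree, then
$\Pr[E_{b'}\wedge E_{b''}]\leq\theta^2\ell^{|J|}$. Given $b'$ and a nonempty $J$,
there are at most $\frac43R^{-|J|}|F''|$ such $b''$, by~\eqref{eq:spread}. Therefore
\[
  \frac{\Delta}{\mu^2}
  \leq\frac43\sum_{\emptyset\neq J\subseteq V\setminus K}\Bigl(\frac{\ell}{R}\Bigr)^{|J|}
  \leq\frac43\Bigl(\Bigl(1+\frac1{4mp}\Bigr)^m-1\Bigr)
  \leq\frac43\bigl(e^{1/(4p)}-1\bigr)
  \leq\frac1{2p},
\]
where the last step uses $e^x-1\leq\frac32x$ for $0\leq x\leq\frac14$. It follows
that $\pi_h(b)\leq e^{-p}$, contradicting $b\in F_p$. This proves the claim.

The members of $F'$ agree on the blocking set $K$. Hence
\[
  \frac{|F_p|}{|Q|}\leq R^{|K|}\frac{|F'|}{|Q|}
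  \leq\prod_{v\in K}\frac{4m\ell p}{|Q_v|}
  \leq\frac{(p/m)^{|K|}}{\Phi}.
\]
Since $x\leq e^{x/e}$ for all $x\geq0$, and $|K|\leq m$, we obtain~\eqref{eq:level}.

If $\pi_h(b)>0$ and $p$ is least with $b\in F_p$, then $\pi_h(b)\leq e^{1-p}$. Thus
\[
  \frac1{|Q|}\sum_{b\in Q}\pi_h(b)
  \leq\sum_{p\geq1}e^{1-p}\frac{|F_p|}{|Q|}
  \leq\frac1\Phi\sum_{p\geq1}e^{1-p+p/e}<\frac4\Phi .
\]
Summing over $h\in\cF$, we find a type $b^*$ with $\sum_h\pi_h(b^*)<1$. Conditioned
on $b^*$ being blank, there is positive probability that no $h\in\cF$ exposes it.
\end{proof}

\subsection{A region of negative size}

We return to the instance $\cA(H,\cE)$. For a set term $t$ and a type $b$, let
$t(b)\in\{0,1\}$ indicate whether an element of $U$ of type $b$ belongs to $t$. For
$x:Q\to\mathbb{Z}$, put
\[
  c_t(x)=\sum_{b\in Q}t(b)\,x(b).
\]
If $x\geq0$, these numbers are the cardinalities in the interpretation that has
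$x(b)$ elements of type $b$ and in which all sets are contained in $U$. At the values
$c_t(x)$, an atom $\sum_id_i\,\card(t_i)\bowtie d_0$ becomes
$\langle h,x\rangle\bowtie d_0$, where $h(b)=\sum_id_i\,t_i(b)$. We call $h$ the
\define{function of the atom}.

\begin{lem}\label{lem:signed}
Fix a marking $a$ and a blank type $b^*$. Let $x:Q\to\mathbb{N}$ be supported on
tight types, with total $s=\sum_bx(b)\leq M$. Let $x'$ agree with $x$ except that
$x'(b^*)=-1$. If $c_t(x')\geq0$ for every $t$ such that $\card(t)$ occurs in
$\cA(H,\cE)$, then the values $c_t(x')$ extend to a solution of the abstraction of
$\cA(H,\cE)$.
\end{lem}

\begin{proof}
By linearity, each of the sums $C$, $C_v(\alpha)$ and $C_{uv}(\alpha,\beta)$
evaluates to the total of $x'$ over the corresponding types. Those occurring in the
instance lie between $0$ and $M$. Let the $\lambda$ variables describe $a$. Let
$y_{v,\alpha}$ be $C_v(\alpha)$ if $a_v(\alpha)$ is a root label, and $0$ otherwise.
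Then~\eqref{eq:choose} and~\eqref{eq:count} hold.

Constraint~\eqref{eq:forbid} holds if one of its two $\lambda$ variables is $0$.
If both are $1$, no type that extends $\alpha\beta$ has a legal labeling. All types
in the support of $x'$ have legal labelings, so $C_{uv}(\alpha,\beta)=0$.
Finally, tight types have one root and $b^*$ has none. Hence
$\sum y_{v,\alpha}=s$, while $C=s-1$, and~\eqref{eq:violate} holds.
\end{proof}

\begin{prop}\label{prop:lower}
Every modular refutation of $\cA(H,\cE)$ has size at least $\Phi/4$. Every additive
refutation has at least $\Phi/4$ measured terms.
\end{prop}

\begin{proof}
Suppose that $\Lambda$ is a modular refutation of size less than $\Phi/4$. Let $I$
consist of its atoms and of the atoms $\card(t)\geq0$ for all measured terms $t$.
Since $V$ is blocking, $\Phi\leq2^n$, and so $|I|<\Phi/4\leq2^{n-2}$. Apply
Proposition~\ref{prop:hidden} to the functions of the atoms in $I$, obtaining a
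marking and a blank type $b^*$.

For each tight type $b$, choose $x(b)\in\{1,\dots,2^n\}$ uniformly and
independently. Put $x(b)=0$ for all other types. The total of $x$ is at most $M$.
Define $x'$ as in Lemma~\ref{lem:signed}.

Consider an atom $\langle h,x\rangle\bowtie d_0$ of $I$. If $h(b^*)=0$, it has the
same truth value at $x$ and $x'$. Otherwise, as $b^*$ is not exposed, there is a
tight type $b'$ with $|h(b')|\geq|h(b^*)|>0$. The two truth values can differ only
if $\langle h,x\rangle$ lies in the closed interval with endpoints $d_0$ and
$d_0+h(b^*)$. Once the other coordinates of $x$ are fixed, this happens for at most
two values of $x(b')$. So the truth values differ with probability at most
$2^{1-n}$. By the union bound, we can fix $x$ so that every atom of $I$ has the same
truth value at $x$ and $x'$.

Now $x$ describes actual sets, so it satisfies the valid clauses $\Lambda$ and the
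atoms $\card(t)\geq0$. The values $c_t(x')$ of the measured terms are therefore
natural numbers that satisfy the abstraction of $\Lambda$. By
Lemma~\ref{lem:signed}, they extend to a solution of the abstraction of
$\cA(H,\cE)\wedge\Lambda$. This is a contradiction.

For the second statement, suppose that $\Lambda$ is additive and has fewer than
$\Phi/4$ measured terms. Apply Proposition~\ref{prop:hidden} to the functions
$b\mapsto t(b)$ of these terms. Let $x$ be $2$ on tight types and $0$ elsewhere,
so that its total is at most $2^{n+1}\leq M$, and define $x'$ as before. A measured
term that contains $b^*$ also contains a tight type. Hence $c_t(x')\geq0$, with
equality only if $t(b)=0$ throughout the support of $x'$.

Take a clause of $\Lambda$ whose premises hold at $x'$, and let
$\langle h,\cdot\rangle=d_0$ be its conclusion. The premises hold when all sets are
empty, so $d_0=0$. They also hold when there is a single element, of any type $b$ in
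the support of $x'$, so $h(b)=0$ for these types. The conclusion thus holds at $x'$,
and Lemma~\ref{lem:signed} again gives a contradiction.
\end{proof}

\subsection{The treewidth bounds}

\begin{thm}\label{thm:main}
Let $0<\varepsilon<1$. In each of the following cases, there is a
$\TS$-unsatisfiable $H$-instance for which every modular refutation has size at
least $N$, and every additive refutation has at least $N$ measured terms.
\begin{enumerate}
\item\label{it:any} $H$ is any pattern with $m$ blocks, and
  \[ N=\frac{2^{\tw(H)+1}}{4\,(4m^22^m)^m}. \]
\item\label{it:graph} $H=G[k]$, where $G$ is any graph with $m$ vertices and
  $2^{\varepsilon k}\geq8m^7$, and
  \[ N=\tfrac14\,2^{(1-\varepsilon)(\tw(H)+1)/2}. \]
\item\label{it:clique} $H=G[k]$, where $G$ is complete with $m$ vertices and
  $2^{\varepsilon k}\geq8m^2$, so that $n=mk$, and
  \[ N=\tfrac14\,2^{(1-\varepsilon)n}. \]
\end{enumerate}
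The length of the instance is polynomial in $\|H\|$ and $2^m$ in the first case,
and in $m$ and $2^k$ in the other two.
\end{thm}

\begin{proof}
By Propositions~\ref{prop:unsat} and~\ref{prop:lower}, it suffices to find an
exclusion system on the block graph with $\Phi\geq4N$. The bounds on length will
follow from the number of labels.

For case~\ref{it:any}, Theorem~\ref{thm:st} gives a bramble of order $\tw(H)+1$ in
the graph on $\cX$. Replace each member by the set of blocks that it meets.
Adjacent variables lie in equal or adjacent blocks, so the result is a bramble of
the block graph. Apply Proposition~\ref{prop:bramble} to it, with $\ell=2^m$. If $K$
is blocking, the union of its blocks is a hitting set of the original bramble.
Hence $\prod_{v\in K}|Q_v|\geq2^{\tw(H)+1}$. As $|K|\leq m$, we get $\Phi\geq4N$.

For case~\ref{it:graph}, use Proposition~\ref{prop:trees}, with $\ell=2m^5$. Each
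factor in~\eqref{eq:phi} is $2^k/(8m^7)\geq2^{(1-\varepsilon)k}$, and there are at
least $(\tw(G)+1)/2$ factors. The bound follows from~\eqref{eq:blowup}.

For case~\ref{it:clique}, use Example~\ref{ex:clique}, with $\ell=2$. Then
$\Phi=(2^k/(8m^2))^m\geq2^{(1-\varepsilon)n}$.
\end{proof}

Case~\ref{it:any} and Proposition~\ref{prop:upper} determine the worst-case size for
every pattern, up to a factor depending only on $m$. In cases~\ref{it:graph}
and~\ref{it:clique}, fixing $\varepsilon$ and taking the least admissible $k$ gives
instances whose length is polynomial in the number of set variables.

\begin{exa}
Let $G$ be a fixed cycle with $m\geq4$ vertices, and let $q=2^k$. The pattern $G[k]$
has $\Theta(q^2)$ input regions, and its full Venn diagram has $q^m$ regions. Cutting
the cycle into three arcs gives a bramble of order three, so $\Phi=\Omega(q^3)$.
Cycles have treewidth two, so Proposition~\ref{prop:upper} gives refutations of
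size $O(q^3)$. The worst-case size is therefore $\Theta(q^3)$.
\qed
\end{exa}

\begin{cor}
Let $\mathcal{G}$ be a class of graphs. The unsatisfiable $G[k]$-instances, for
$G\in\mathcal{G}$ and $k\geq1$, have modular refutations of size bounded by a single
polynomial in $\|G[k]\|$ if and only if $\mathcal{G}$ has bounded treewidth.
\end{cor}

\begin{proof}
If $G$ has $m$ vertices, then $m2^k\leq\|G[k]\|\leq m^24^k$. Sufficiency follows from
Proposition~\ref{prop:upper} and~\eqref{eq:blowup}. Conversely, fix $G$ and let $k$
grow. Propositions~\ref{prop:bramble} and~\ref{prop:lower}, with a bramble of largest
order, give the lower bound $\Omega(2^{k(\tw(G)+1)})$. The polynomial must therefore
have degree at least $(\tw(G)+1)/2$.
\end{proof}

\section{An Application to Marginal Polytopes}\label{sec:polytopes}

Let $G$ be a graph with $m$ vertices, let $q\geq2$, and let $Q_v=\{1,\dots,q\}$ for
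every vertex. For $b\in Q$, let $\varphi(b)$ be the vector of the indicators
$[b_v=\alpha]$ for all vertices and $[b_u=\alpha,\,b_v=\beta]$ for all edges. The
\define{marginal polytope} $\Marg(G,q)$ is the convex hull of these vectors. Linear
optimization over it is the weighted constraint satisfaction problem on $G$, or
equivalently the search for a most probable state of a pairwise graphical
model~\cite{WJ08}.

The \define{extension complexity} $\xc$ of a polytope is the least number of
inequalities in a system of linear equations and inequalities whose solution set
maps linearly onto it. Reading the construction of Proposition~\ref{prop:upper} over
the nonnegative reals, with total mass one, gives the junction-tree formulation,
which has at most $m\,q^{\tw(G)+1}$ inequalities~\cite{WJ08,KK15}.

\begin{thm}\label{thm:xc}
Let $G$ have $m$ vertices, let $w=\tw(G)+1$, and let $q\geq2$. Then
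\[
  \xc(\Marg(G,q))\ \geq\ \frac14\max\left\{
    \Bigl(\frac{q}{4m^22^m}\Bigr)^{w},\ \Bigl(\frac{q}{8m^7}\Bigr)^{w/2}\right\}.
\]
In particular, $\xc(\Marg(G,q))=\Theta(q^{\tw(G)+1})$ for every fixed $G$. Moreover,
$\xc(\Marg(G,q))\geq\frac14q^{(\tw(G)+1)/4}$ for every $G$ and every $q\geq64m^{14}$.
\end{thm}

\begin{proof}
We show that $\xc(\Marg(G,q))\geq\Phi/4$ for every exclusion system on $G$. Suppose
that some formulation has fewer inequalities. It has at least one, because the
polytope is bounded and is not a point. For each type $b$, choose a solution
$\psi(b)$ that maps to $\varphi(b)$, and let $h_i(b)\geq0$ be the slack of the $i$th
inequality at $\psi(b)$. Proposition~\ref{prop:hidden} gives a marking $a$ and a
blank type $b^*$ exposed by no $h_i$. The set $Z$ of tight types is then nonempty.
Consider the affine combination
\[
  \xi=\frac1{2|Z|-1}\Bigl(2\sum_{b\in Z}\psi(b)-\psi(b^*)\Bigr).
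\]
It satisfies the equations of the formulation. It also satisfies the inequalities,
since for each $i$ we have $h_i(b^*)\leq h_i(b)$ for some $b\in Z$. So its image lies
in $\Marg(G,q)$.

On the other hand, let
\[
  f(b)=1-\#\{\text{roots of }a(b)\}
        +m\cdot\#\{\text{edges with a forbidden pair in }a(b)\}.
\]
This is an affine function of $\varphi(b)$. It is nonnegative for all $b$, and so
defines an affine function that is nonnegative on the polytope. It is $0$ on $Z$ and
$1$ at $b^*$. Its value at the image of $\xi$ is therefore $-1/(2|Z|-1)$, a
contradiction.

The two bounds now follow from Propositions~\ref{prop:bramble} and~\ref{prop:trees},
using a bramble of order $w$ for the first. When the base of either power is less
than one, that bound holds trivially.
\end{proof}

\section{Conclusion}

We proved that treewidth determines the worst-case cost of modular reasoning about
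set cardinalities, up to a constant factor, for all patterns with a bounded number of
blocks. With blocks of logarithmic size, the cost remains exponential in the
treewidth on polynomial-size inputs, and it can approach that of the full Venn
diagram. These bounds hold for every way of choosing terms, case splits and lemmas
within Restriction~\ref{restr}. They are compatible with the good behavior of lazy
region generation on verification benchmarks~\cite{BBRT18}, but they show that a
polynomial bound on the number of terms and atoms requires a richer language between
the two solvers.

Several questions remain. Our bounds give no useful information when all blocks are
single variables, which is the case that corresponds to the correlation polytopes
of~\cite{AFHMS19}. We do not know whether the factor $1/2$ in the exponent of
Theorem~\ref{thm:main}, case~\ref{it:graph}, can be removed. It would also be useful
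to have exact bounds for inputs in which most regions are known to be empty, and to
understand calculi whose set terms may depend on the values of numerical variables.

\begin{thebibliography}{GLMWZ16}

\bibitem[AFHMS19]{AFHMS19}
P.~Aboulker, S.~Fiorini, T.~Huynh, M.~Macchia, and J.~Seif.
Extension complexity of the correlation polytope.
\emph{Operations Research Letters}, 47(1), 2019.

\bibitem[BBRT18]{BBRT18}
K.~Bansal, C.~Barrett, A.~Reynolds, and C.~Tinelli.
Reasoning with finite sets and cardinality constraints in SMT.
\emph{Logical Methods in Computer Science}, 14(4:12), 2018.

\bibitem[dRV25]{dRV25}
S.~F. de~Rezende and M.~Vinyals.
Lifting with colourful sunflowers. In \emph{CCC}, 2025.

\bibitem[FMPTW15]{FMPTW15}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf.
Exponential lower bounds for polytopes in combinatorial optimization.
\emph{Journal of the ACM}, 62(2), 2015.

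\bibitem[GGKS20]{GGKS20}
A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov.
Monotone circuit lower bounds from resolution.
\emph{Theory of Computing}, 16, 2020.

\bibitem[GLMWZ16]{GLMWZ16}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.
\emph{SIAM Journal on Computing}, 45(5), 2016.

\bibitem[HHK15]{HHK15}
L.~Hadarean, A.~Horn, and T.~King.
A concurrency problem with exponential DPLL($T$) proofs.
arXiv:1506.01602, 2015.

\bibitem[J{\L}R00]{JLR00}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\bibitem[KK15]{KK15}
P.~Kolman and M.~Kouteck\'y.
Extended formulation for CSP that is compact for instances of bounded treewidth.
\emph{Electronic Journal of Combinatorics}, 22(4), 2015.

\bibitem[KNR06]{KNR06}
V.~Kuncak, H.~H. Nguyen, and M.~Rinard.
Deciding Boolean algebra with Presburger arithmetic.
\emph{Journal of Automated Reasoning}, 36(3), 2006.

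\bibitem[KPR22]{KPR22}
B.~Komarath, A.~Pandey, and C.~S. Rahul.
Monotone arithmetic complexity of graph homomorphism polynomials.
In \emph{ICALP}, 2022.

\bibitem[KR07]{KR07}
V.~Kuncak and M.~Rinard.
Towards efficient satisfiability checking for Boolean algebra with Presburger
arithmetic. In \emph{CADE}, 2007.

\bibitem[KSZ22]{KSZ22}
M.~Kwan, L.~Sauermann, and Y.~Zhao.
Extension complexity of low-dimensional polytopes.
\emph{Transactions of the AMS}, 375, 2022.

\bibitem[LMMPZ22]{LMMPZ22}
S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang.
Lifting with sunflowers. In \emph{ITCS}, 2022.

\bibitem[Mar10]{Mar10}
D.~Marx.
Can you beat treewidth? \emph{Theory of Computing}, 6, 2010.

\bibitem[NOT06]{NOT06}
R.~Nieuwenhuis, A.~Oliveras, and C.~Tinelli.
Solving SAT and SAT modulo theories: from an abstract
Davis--Putnam--Logemann--Loveland procedure to DPLL($T$).
\emph{Journal of the ACM}, 53(6), 2006.

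\bibitem[Ree97]{Ree97}
B.~A. Reed.
Tree width and tangles: a new connectivity measure and some applications.
In \emph{Surveys in Combinatorics}. Cambridge University Press, 1997.

\bibitem[RKG18]{RKG18}
R.~Robere, A.~Kolokolova, and V.~Ganesh.
The proof complexity of SMT solvers. In \emph{CAV}, 2018.

\bibitem[Ros14]{Ros14}
B.~Rossman.
The monotone complexity of $k$-clique on random graphs.
\emph{SIAM Journal on Computing}, 43(1), 2014.

\bibitem[RW12]{RW12}
B.~A. Reed and D.~R. Wood.
Polynomial treewidth forces a large grid-like-minor.
\emph{European Journal of Combinatorics}, 33(3), 2012.

\bibitem[SSK11]{SSK11}
P.~Suter, R.~Steiger, and V.~Kuncak.
Sets with cardinality constraints in satisfiability modulo theories.
In \emph{VMCAI}, 2011.

\bibitem[ST93]{ST93}
P.~D. Seymour and R.~Thomas.
Graph searching and a min-max theorem for tree-width.
\emph{Journal of Combinatorial Theory, Series B}, 58(1), 1993.

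\bibitem[Vor62]{Vor62}
N.~N. Vorob'ev.
Consistent families of measures and their extensions.
\emph{Theory of Probability and Its Applications}, 7(2), 1962.

\bibitem[WJ08]{WJ08}
M.~J. Wainwright and M.~I. Jordan.
Graphical models, exponential families, and variational inference.
\emph{Foundations and Trends in Machine Learning}, 1(1--2), 2008.

\bibitem[Zar02]{Zar02}
C.~G. Zarba.
Combining sets with integers. In \emph{FroCoS}, 2002.

\end{thebibliography}

\end{document}
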